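\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\own}[1]{[\![#1]\!]}
\newcommand{\ham}{\operatorname{d}}
\title{Optimization over random networks:\\ channel memory and the rate of distributed gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a basic scheme for multi-agent optimization, each of $D$ agents runs gradient descent on its own block of variables, using the freshest copies of the other blocks that an unreliable network has relayed to it. The standard step-size rule for this scheme loses a factor $\sqrt D$ on top of the delay. We show that, on statistically symmetric networks, this loss depends on the memory of the channels. We study constant step-sizes and the worst case over smooth, possibly non-convex objectives of arbitrary dimension.

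If the topologies are independent over time and invariant in law under relabeling of the agents, the loss disappears, although delays may be unbounded and correlated with the iterates. If the topologies are also identically distributed and gradients are exact, the scheme is optimal up to a constant among all zero-respecting methods.

We then consider exact gradients on a complete network of independent fading links with a fixed success probability, where a relay caps every delay at one tick. If the links are redrawn every $B\ge2$ ticks, the optimally tuned scheme is slowed down by a factor $\Theta(D^{1/2-1/B})$. If they are two-state Markov chains with any fixed correlation $\rho\in(0,1)$, the factor is $\sqrt D\exp\big(-(\frac12+o(1))\sqrt{\ln D\,\ln(1/\rho)}\big)$. For memoryless links it is $\Theta(1)$. These three networks have the same joint distribution of delays at every tick.
\end{abstract}

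\section{INTRODUCTION}

A multi-agent system often has to minimize a global cost although no agent controls, or even sees, the whole decision vector. The problem is
\begin{equation}\label{problem}
\min_{x=(x_1,\dots,x_D)\in\mathbb R^d}F(x),
\end{equation}
where agent-$i$ controls the block $x_i$ and can evaluate the corresponding partial gradient. Ramaswamy, Redder and Quevedo \cite{rrq} studied a very simple procedure for \eqref{problem} over lossy wireless networks. Every agent keeps a time-stamped list of all blocks, forwards it to whoever can hear, and descends along its partial gradient evaluated at that list. They gave an asymptotic analysis for decreasing step-sizes, and asked how the topology and the quality of the network affect the \emph{rate} of convergence.

Two features make this question difficult. First, the lists of different agents disagree, so the joint update is assembled from gradients at $D$ different points. Second, the link failures that determine the current delays have also shaped the recent iterates. Delays and iterates are therefore dependent, even if all transmissions are independent.

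The literature deals with these features in three ways. The first is to treat the delays as adversarial, as in the theory of partially asynchronous methods \cite{bt,tseng}. If $\nabla F$ is $L$-Lipschitz and delays are at most $s$, Zhou et al.\ \cite{zhou} prove convergence for step-sizes below $1/(L(1+2\sqrt D\,s))$. Ubl and Hale \cite{ubl} use sums of blockwise Lipschitz constants instead, which also grow with $D$ for a general objective.

The second is to postulate that the delays are independent of the block being updated \cite{hannah,peng}. It is known that real executions need not satisfy such hypotheses \cite{mania,sun}. Cheung, Cole and Tao \cite{cct} removed them for shared-memory stochastic coordinate descent with bounded overlap, again using blockwise Lipschitz constants.

The third is to make the delay errors negligible, through vanishing step-sizes \cite{rrq,rrk1,rrk2} or, for quadratic objectives and Poisson channels, sufficiently frequent communication \cite{weber}.

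Sharp rates are available for asynchronous stochastic gradient descent \cite{koloskova,mishchenko}, but there each update is a full gradient at a single past iterate. To the best of our knowledge, it has been open whether random link failures really cost the factor $\sqrt D$.

\subsection{Our Contributions}

We measure speed by the best constant $\C^*$ for which some constant step-size guarantees, with exact gradients,
\[
\frac1N\sum_{n<N}\E|\nabla F(x^n)|^2\le\C^*\,\frac{L\,(F(x^0)-\inf F)}{N}
\]
for all $N$ and all $L$-smooth objectives, in every dimension. Our results are as follows.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{p{5.1cm}ll}
\hline
Network & $\C^*$ & Theorem\\
\hline
I.i.d.\ topologies, invariant under relabeling, median delivery time $\theta$ & $\Theta(\theta)$ & \ref{thm_memoryless}, \ref{thm_optimal}\\
Complete with a relay, links redrawn every $B\ge2$ ticks & $\Theta(D^{1/2-1/B})$ & \ref{thm_block}\\
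Complete with a relay, Markov links of fixed correlation $\rho\in(0,1)$ & $\sqrt D\,e^{-(\frac12+o(1))\sqrt{\ln D\ln(1/\rho)}}$ & \ref{thm_markov}\\
\hline
\end{tabular}
\end{center}
In the last two rows the links are independent and have a fixed success probability $p\in(0,1)$.

The first row covers lossy complete networks, random gossip and random access with collisions. Its constants are absolute. The upper bound extends to noisy gradients and to time-varying network quality, and the lower bound holds for every zero-respecting method. The proof follows a list backwards in time to the set of agents from which it was assembled. Given that set, the owner of the list is uniformly distributed in it, so the objective cannot single out the owner.

The other two rows show that the dependence between delays and iterates can change the rate by a power of $D$. With memory, the pattern of packets that an agent receives is a lasting fingerprint. A smooth objective can make the iterates record these fingerprints, and can then recognize the owner of a list. Consequently, the distribution of the Age of Information at each tick does not determine the rate.

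Section~\ref{sec_model} describes the model. Section~\ref{sec_memoryless} treats memoryless networks. Section~\ref{sec_memory} develops upper and lower bounds for channels with memory, and Section~\ref{sec_special} shows that they match for block and Markov fading.

\section{Distributed optimization over random networks}\label{sec_model}

Let $\V=\{1,\dots,D\}$ with $D\ge2$, and write $\nabla_i$ for the gradient with respect to $x_i\in\mathbb R^{d_i}$. At tick $n\ge0$, agent-$i$ performs
\begin{equation}\label{iter}
x_i^{n+1}=x_i^n-a\,\nabla_i f(X_i^n,\xi^n),\qquad
X_i^n=\big(x_1^{n-\tau_{1i}(n)},\dots,x_D^{n-\tau_{Di}(n)}\big),
\end{equation}
where\\
\textbf{(i)} $a>0$ is a constant step-size,\\
\textbf{(ii)} $f(\cdot,\xi^n)$ is a sample of $F$, and gradients are called \emph{exact} if $f=F$,\\
\textbf{(iii)} $X_i^n$ is the list held by agent-$i$, which we call its \emph{view}, and $\tau_{ii}(n)=0$.

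\medskip
\textbf{Graph view of the network.} The successful transmissions form random digraphs $\G_1,\G_2,\dots$ on $\V$, each containing all self-loops. We say that $j$ \emph{reaches} $i$ in $\G_m,\dots,\G_n$ if there is a path from $j$ to $i$ that uses one edge from each of these graphs, in this order.

\textbf{Communication Protocol.} All views start at a common point $x^0$. After performing \eqref{iter}, agent-$i$ enters $x_i^{n+1}$ in its list and sends the list along its outgoing edges in $\G_{n+1}$. For each $j$, it then keeps the most recent copy of $x_j$ that it has seen. This is Algorithm~1 of \cite{rrq} with a constant step-size and with every agent updating at every tick.

\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm and $\|Z\|=(\E|Z|^2)^{1/2}$. For $A\subset\V$, the vector $v|_A$ is $v$ with the blocks outside $A$ set to zero. Put
\[
\delta^n=x^{n+1}-x^n,\qquad h^n=\big(\nabla_iF(X_i^n)\big)_{i\in\V},\qquad e^n=h^n-\nabla F(x^n),
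\]
and define the sampling noise by $\delta^n=-a(h^n+M^{n+1})$. Let $\Delta=F(x^0)-\inf F$. Let $\Hs_m$ be generated by $\G_1,\dots,\G_m$ and by all the samples $\xi^n$. Then $h^m$, $M^{m+1}$, $\delta^m$ and $x^{m+1}$ are $\Hs_m$-measurable.

\textbf{Rate constant.} Call $F$ \emph{$L$-smooth} if $\nabla F$ is $L$-Lipschitz. For a given network and exact gradients, define
\[
\C(a)=\sup\frac{1}{L\Delta}\sum_{n\ge0}\E|\nabla F(x^n)|^2,\qquad \C^*=\inf_{a>0}\C(a).
\]
The supremum is over all block dimensions, all $L$-smooth $F$ and all $x^0$ with $0<\Delta<\infty$. The objective is fixed before the graphs are drawn. By scaling, $\C^*$ does not depend on $L$. Taking $F=\mu z^2/2$ in one scalar coordinate $z$, with $\mu=L$ or $\mu=\min(L,1/a)$, shows that on every network
\begin{equation}\label{trivial}
\C(a)\ge\max\{2,\ 1/(aL)\},\qquad \C(a)=\infty\ \text{ if }aL\ge2 .
\end{equation}

\section{Analysis of \eqref{iter} on memoryless networks}\label{sec_memoryless}

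\subsection{Assumptions on \eqref{iter}}
\begin{itemize}
\item[\textbf{(A1)}] \emph{$F$ is $L$-smooth and bounded below.}
\item[\textbf{(A2)}] \emph{The $\xi^n$ are i.i.d.\ and independent of the graphs. For every $x$ and $i$, $\nabla_if(x,\xi^n)$ has mean $\nabla_iF(x)$ and variance at most $\sigma_i^2$. We put $\sigma^2=\sum_i\sigma_i^2$.}
\item[\textbf{(A3)}] \emph{The graphs $\G_n$ are independent, and the law of each is invariant under permutations of $\V$.}
\item[\textbf{(A4)}] \emph{There is an integer $\theta\ge1$ such that, for all $m,i,j$, agent $j$ reaches $i$ in $\G_m,\dots,\G_{m+\theta-1}$ with probability at least $1/2$.}
\end{itemize}

\subsection{Remarks on the assumptions}
\begin{remark}
The law of $\G_n$ may vary with $n$. The links within one tick may be dependent, as they are under interference. No single $\G_n$ has to be connected, and delays may be unbounded. A fixed sparse topology does not satisfy (A3).
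\end{remark}
\begin{remark}
If every link of the complete graph succeeds independently with probability $p_n\ge p$, one may take $\theta=\lceil1/p\rceil$. If each agent sends its list to one uniformly chosen agent per tick, then $\theta=O(\log D)$ \cite{pittel}. Assumption (A3) also holds for any deterministic sequence of graphs whose vertices are relabeled uniformly and independently at each tick.
\end{remark}

\subsection{Preliminaries and lemmata}

The first lemma is the usual descent estimate. It holds on any network. All second moments below are finite by (A1) and (A2).

\begin{lemma}\label{lem_descent}
Assume (A1), (A2) and $aL\le1/2$. If $\sum_{n<N}\|e^n\|^2\le\frac14\sum_{n<N}\|h^n\|^2+N\nu$, then
\[
\frac1N\sum_{n<N}\|\nabla F(x^n)\|^2\le\frac{2\Delta}{aN}+La\sigma^2+\nu .
\]
\end{lemma}
\begin{proof}
Smoothness and the identity $2\langle\nabla F(x^n),h^n\rangle=|\nabla F(x^n)|^2+|h^n|^2-|e^n|^2$ give
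\[
\E F(x^{n+1})\le\E F(x^n)-\tfrac a2\big(\|\nabla F(x^n)\|^2+\|h^n\|^2-\|e^n\|^2\big)+\tfrac{La^2}{2}\big(\|h^n\|^2+\sigma^2\big).
\]
Sum over $n<N$. The total coefficient of $\sum\|h^n\|^2$ is negative, so that term can be dropped.
\end{proof}

Now assume (A1)--(A4) and fix $n$. Let $\G_m$ be complete and $x^m=x^0$ for $m\le0$, and let $\delta^m=h^m=M^{m+1}=0$ for $m<0$. Let $U$ be a uniformly chosen agent, independent of everything else. For $t\ge1$ define
\[
A_t=\{j:\ j\text{ reaches }U\text{ in }\G_{n-t+1},\dots,\G_n\}.
\]
This increasing sequence of sets is the dual process of Harris \cite{harris}. Sets of this kind are also used to compute ages in gossip networks \cite{yates}.

The increment $\delta_j^{n-t}$ has arrived at $U$ by tick $n$ exactly when $j\in A_t$. Hence
\begin{equation}\label{view}
X_U^n=Y_1,\qquad\text{where}\quad Y_t\coloneqq x^0+\sum_{s\ge t}\delta^{n-s}|_{A_s}.
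\end{equation}
We use two facts repeatedly. The tuple $(U,A_1,\dots,A_t)$ is independent of $\Hs_{n-t}$. The sets $A_s$ with $s\ge t$, and hence $Y_t$, are determined by $A_t$ and $\Hs_{n-t}$.

For a random vector $Z$ in $\mathbb R^d$, define the seminorm $\own{Z}=(D\,\E|Z_U|^2)^{1/2}$, where $Z_U$ is the block of agent $U$. Then
\[
\|e^n\|=\own{\nabla F(Y_1)-\nabla F(x^n)}.
\]
Let $T\ge1$ be a finite stopping time of the sequence of sizes $|A_t|$. We call $Z$ \emph{anonymous at $T$} if $Z=Z^{T,A_T}$ for a family in which each $Z^{t,A}$ is $\Hs_{n-t}$-measurable.

\begin{lemma}\label{lem_anon}
If $Z$ is anonymous at $T$, then $\own{Z}^2\le\E\big[\frac{D}{|A_T|}|Z|^2\big]$.
\end{lemma}
\begin{proof}
The probability $P(U=i,\,T=t,\,A_t=A)$ vanishes for $i\notin A$. It is the same for all $i\in A$, since a transposition of two elements of $A$ preserves $A$, all sizes, and the joint law of the graphs. The event is independent of $\Hs_{n-t}$. Therefore
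\[
\E|Z_U|^2=\sum_{t,A}\frac{P(T=t,A_t=A)}{|A|}\sum_{i\in A}\E|Z_i^{t,A}|^2\le\E\frac{|Z|^2}{|A_T|}.\qedhere
\]
\end{proof}

The factor $D/|A_t|$ is large when $A_t$ is small. However, the term $\delta^{n-t}|_{A_t}$ in \eqref{view} carries on average only a fraction $|A_t|/D$ of the squared increment. The next lemma shows that the two effects cancel.

\begin{lemma}\label{lem_error}
Under (A1)--(A4), with $\pi_s=2^{-\lfloor s/\theta\rfloor}$,
\[
\|e^n\|\le9La\sum_{s\ge1}\sqrt{\pi_s}\,\|h^{n-s}\|+12La\sigma\sqrt{\theta\log_2D}.
\]
\end{lemma}
\begin{proof}
Let $K=\lfloor\log_2D\rfloor-1$, so that $D/4<2^K\le D/2$. For $0\le k\le K$ let $T_k=\min\{t\ge1:|A_t|\ge2^k\}$, and put $T=T_K$.

Applying (A4) to disjoint windows gives $P(j\notin A_s)\le\pi_s$ for every $j$. By Markov's inequality, $P(T>s)\le2\pi_s$ for $s\ge0$. Since $\sum_{s\ge0}\pi_s=2\theta$, we get $\E T\le4\theta$. Note also that, given $U$ and all the graphs, each $(M_j^m)_m$ is a martingale difference sequence with conditional variances at most $\sigma_j^2$.

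\emph{Step 1: from $Y_1$ to $Y_T$.} For $k<K$ let
\[
I_k=\{s\ge1:2^k\le|A_s|<2^{k+1}\}=\{s:T_k\le s<T_{k+1}\}.
\]
By symmetry, for each $j$,
\begin{equation}\label{fraction}
P(s\in I_k,\ j\in A_s)=\E\big[1_{\{s\in I_k\}}|A_s|\big]/D\le2^{k+1}P(s\in I_k)/D .
\end{equation}
We have $Y_{T_k}-Y_{T_{k+1}}=-a\sum_{s\in I_k}(h^{n-s}+M^{n-s+1})|_{A_s}$. Move from $Y_{T_k}$ to $Y_{T_{k+1}}$ by removing the $h$-terms one at a time, and then all the $M$-terms at once. Let $Z(k,s)$ be the change of $\nabla F$ when the $h$-term with index $s$ is removed, with $Z(k,s)=0$ if $s\notin I_k$. Let $Z(k)$ be the change in the last move.

All these vectors are anonymous at $T_k$. Lemma~\ref{lem_anon}, the independence of $A_s$ and $h^{n-s}$, the orthogonality of the noise terms, and \eqref{fraction} give
\begin{align*}
\own{Z(k,s)}^2&\le\frac{D}{2^k}L^2a^2\sum_jP(s\in I_k,j\in A_s)\|h_j^{n-s}\|^2\le2L^2a^2P(s\in I_k)\|h^{n-s}\|^2,\\
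\own{Z(k)}^2&\le\frac{D}{2^k}L^2a^2\sum_{s,j}P(s\in I_k,j\in A_s)\,\sigma_j^2\le2L^2a^2\sigma^2\,\E|I_k|.
\end{align*}
For fixed $s$, the events $\{s\in I_k\}$ are disjoint and their union is $\{T>s\}$. Hence $\own{\sum_kZ(k,s)}^2\le4L^2a^2\pi_s\|h^{n-s}\|^2$. The triangle and Cauchy--Schwarz inequalities now yield
\begin{equation}\label{step1}
\own{\nabla F(Y_1)-\nabla F(Y_T)}\le2La\sum_s\sqrt{\pi_s}\|h^{n-s}\|+La\sigma\sqrt{8K\theta}.
\end{equation}

\emph{Step 2: from $Y_T$ to a true iterate.} Let $T'=\theta\lceil T/\theta\rceil$. Then
\[
Y_T-x^{n-T'}=\sum_{T\le s\le T'}\delta^{n-s}|_{A_s}-\sum_{s>T'}\delta^{n-s}|_{\V\setminus A_s}.
\]
The coefficient of $\delta_j^{n-s}$ lies in $\{0,\pm1\}$. It is determined by $A_1,\dots,A_s$, so it is independent of $\Hs_{n-s}$. It vanishes unless $T>s-\theta$ or $j\notin A_s$, an event of probability at most $5\pi_s$.

The vector $\nabla F(Y_T)-\nabla F(x^{n-T'})$ is anonymous at $T$, and $D/|A_T|<4$. Apply Lemma~\ref{lem_anon}, then the triangle inequality to the $h$-terms and orthogonality to the $M$-terms. This gives
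\begin{equation}\label{step2}
\own{\nabla F(Y_T)-\nabla F(x^{n-T'})}\le2La\sum_s\sqrt{5\pi_s}\|h^{n-s}\|+2La\sigma\sqrt{10\theta}.
\end{equation}

\emph{Step 3: back to $x^n$.} We have
\[
\nabla F(x^{n-T'})-\nabla F(x^n)=\sum_{l\ge0}1_{\{T>l\theta\}}\big[\nabla F(x^{n-(l+1)\theta})-\nabla F(x^{n-l\theta})\big].
\]
The $l$-th bracket is $\Hs_{n-l\theta}$-measurable, hence independent of $(U,1_{\{T>l\theta\}})$. By symmetry, $P(T>l\theta\mid U)\le2^{1-l}$. So the seminorm of the $l$-th term is at most
\[
2^{(1-l)/2}La\Big(\sum_{l\theta<s\le(l+1)\theta}\|h^{n-s}\|+\sigma\sqrt\theta\Big).
\]
In this range of $s$ we have $2^{(1-l)/2}\le2\sqrt{\pi_s}$. Summing over $l$,
\begin{equation}\label{step3}
\own{\nabla F(x^{n-T'})-\nabla F(x^n)}\le2La\sum_s\sqrt{\pi_s}\|h^{n-s}\|+5La\sigma\sqrt\theta .
\end{equation}
Add \eqref{step1}--\eqref{step3}, and use $4+2\sqrt5<9$ and $\sqrt{8K}+2\sqrt{10}+5\le12\sqrt{K+1}$.
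\end{proof}

\subsection{Convergence Analysis of \eqref{iter}}

\begin{theorem}\label{thm_memoryless}
Under (A1)--(A4), for every $a\le1/(90L\theta)$ and every $N\ge1$,
\[
\frac1N\sum_{n<N}\E|\nabla F(x^n)|^2\le\frac{2\Delta}{aN}+La\sigma^2+288L^2a^2\sigma^2\theta\log_2D .
\]
In particular, $\C^*\le180\,\theta$ for any number of agents.
\end{theorem}
\begin{proof}
We have $9\sum_{s\ge1}\sqrt{\pi_s}\le31\theta$. Lemma~\ref{lem_error} and Young's convolution inequality give
\[
\sum_{n<N}\|e^n\|^2\le2(31La\theta)^2\sum_{n<N}\|h^n\|^2+288NL^2a^2\sigma^2\theta\log_2D.
\]
Since $2(31/90)^2<1/4$, Lemma~\ref{lem_descent} applies.
\end{proof}

\begin{remark}
Optimizing over $a$ bounds the left-hand side by an absolute constant times
\[
\frac{\theta L\Delta}{N}+\sigma\sqrt{\frac{L\Delta}{N}}+(\theta\sigma^2\log_2D)^{1/3}\Big(\frac{L\Delta}{N}\Big)^{2/3}.
\]
The second term is the rate of centralized stochastic gradient descent. By the weighted AM--GM inequality, the third is at most $(\log_2D)^{1/3}$ times the sum of the first two.
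\end{remark}

\subsection{On the optimality of the rate}

We now compare \eqref{iter} with other methods. In a \emph{zero-respecting} method, each agent has a set of known coordinates, initially empty. In one tick it may evaluate its own partial gradient at any number of points supported on coordinates that it knows. The non-zero coordinates of the answers become known to it, and knowledge then travels along the edges of the next graph. Every iterate is supported on coordinates known to some agent. Iteration \eqref{iter} started at $0$ is of this type.

We use the function $H_T:\mathbb R^T\to\mathbb R$ of Carmon et al.\ \cite{carmon}, with the constants of \cite[Lemma 2]{arjevani}. It is $152$-smooth and $H_T(0)-\inf H_T\le12T$. Its gradient has norm greater than $1$ wherever the last coordinate is zero. If $v$ is supported on the first $k$ coordinates, then $\nabla H_T(v)$ is supported on the first $k+1$. Splitting such a chain between distant agents is a standard idea \cite{scaman,lu}.

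\begin{theorem}\label{thm_optimal}
Let the graphs be identically distributed and satisfy (A3), and let $\theta$ be the least integer satisfying (A4). For all $L,\epsilon>0$ and every integer $T\ge2$, there is an $L$-smooth $F$ with $F(0)-\inf F\le1824\,T\epsilon^2/L$ and the following property. With probability at least $1/2$, every zero-respecting method has $|\nabla F(x^n)|>\epsilon$ for all $n\le\theta(T-1)/2$. In particular, $\C^*\ge\theta/7296$.
\end{theorem}
\begin{proof}
Let $F(x)=(L\lambda^2/152)H_T(x/\lambda)$ with $\lambda=152\epsilon/L$. Give the odd coordinates to agent-1, the even ones to agent-2, and dummy coordinates to the others. Coordinate $k+1$ can be discovered only by its owner, and only after news of coordinate $k$ has arrived from the other owner.

The last coordinate therefore stays unknown until a message has made $T-1$ successive trips between the two agents. The durations of the fastest such trips are i.i.d. By the minimality of $\theta$, each is at least $\theta$ with probability at least $1/2$. Their sum is thus at least $\theta(T-1)/2$ with probability at least $1/2$. Until then, $|\nabla F|>\epsilon$ at every iterate. Letting $T\to\infty$ gives the bound on $\C^*$.
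\end{proof}

\section{Fading channels with memory}\label{sec_memory}

We now keep the symmetry between the agents and give up independence over time. From here on, gradients are exact.

\subsection{Network requirement (A5)}
\begin{itemize}
\item[\textbf{(A5)}]
\begin{itemize}
\item[(i)] \emph{The directed links $(j,i)$, $j\ne i$, evolve independently. From $\G_{n-1}$ to $\G_n$, a link keeps its state with probability $\rho_n$. Otherwise it is redrawn, and is then up with probability $p\in(0,1)$. All these choices are independent, and $\rho_1=0$.}
\item[(ii)] \emph{A relay, which owns no variables, has perfect links to and from every agent and forwards lists by the same protocol.}
\end{itemize}
\end{itemize}
Let $S_i^n\ni i$ be the set of agents that $i$ hears directly in $\G_n$. We call it the \emph{pattern} of agent-$i$. The relay delivers everything else one tick late, so
\begin{equation}\label{relayview}
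X_i^n=x^{n-1}+\delta^{n-1}|_{S_i^n},\qquad n\ge1 .
\end{equation}
At each tick the delays $\tau_{ji}(n)$, $j\neq i$, are independent, and equal $0$ with probability $p$ and $1$ otherwise. This is true whatever the $\rho_n$ are.

Put $\alpha=aL$ and $\Gamma=\alpha\sqrt D$. By Lemma~\ref{lem_descent}, we have $\C(a)\le2/\alpha$ whenever $\alpha\le1/2$ and
\begin{equation}\label{criterion}
a^2\sum_{n<N}\|e^n\|^2\le\frac14\sum_{n<N}\|\delta^n\|^2\quad\text{for arbitrarily large }N.
\end{equation}
Note that $e^0=0$. Bounding each block separately gives $a|e^n|\le\Gamma|\delta^{n-1}|$. Hence \eqref{criterion} holds if $\Gamma\le1/2$, and $\C^*\le4\sqrt D$. This is the classical estimate.

\subsection{Step-sizes that converge}

To improve on it, we use a leave-one-out argument in the spirit of algorithmic stability \cite{be}. The pattern of an agent influences the system only through that agent's own block.

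\begin{lemma}\label{lem_loo}
Assume (A1) and (A5). Let $1\le m\le n$ and $\lambda=\rho_m\cdots\rho_n$. For any $\Hs_{m-1}$-measurable vectors $\bar\delta^m,\dots,\bar\delta^{n-1}$,
\[
a\|e^n\|\le\Big(\frac{\alpha}{\sqrt p}+\Gamma\sqrt\lambda\Big)\|\delta^{n-1}\|
+\frac{5\alpha}{\sqrt p}\sum_{s=m}^{n-1}(1+\Gamma)^{n-1-s}\|\delta^s-\bar\delta^s\|.
\]
\end{lemma}
\begin{proof}
Let $x^{(i)}$ be the trajectory in which agent-$i$ uses the increments $\bar\delta_i^s$ at ticks $m\le s<n$, while the other agents follow \eqref{iter} with their actual patterns. Denote its increments by $\delta^{(i),s}$, and let $u_i^t=\sum_{s=m}^{t}|\delta^s-\delta^{(i),s}|$.

At tick $t$, the views of any agent in the two trajectories differ by at most $u_i^{t-1}$. Therefore $u_i^t\le(1+\Gamma)u_i^{t-1}+|\delta_i^t-\bar\delta_i^t|$. Writing $u_i=u_i^{n-1}$, we obtain
\begin{equation}\label{influence}
\Big(\sum_i\|u_i\|^2\Big)^{1/2}\le\sum_{s=m}^{n-1}(1+\Gamma)^{n-1-s}\|\delta^s-\bar\delta^s\|.
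\end{equation}

For a trajectory $y$ and a set $S$, put
\[
E_i(y,S)=\nabla_iF\big(y^{n-1}+(y^n-y^{n-1})|_S\big)-\nabla_iF(y^n).
\]
Then $e_i^n=E_i(x,S_i^n)$, and $|E_i(x,S)-E_i(x^{(i)},S)|\le2Lu_i$ for every $S$.

Let $R_i$ be the set of $j\ne i$ whose link to $i$ was not redrawn in $\G_m,\dots,\G_n$. Each $j\neq i$ belongs to it with probability $\lambda$. Obtain $\tilde S_i$ from $S_i^n$ by redrawing these links independently. The pair $(R_i,\tilde S_i)$ is independent of $\Hs_{m-1}$ and of the links into the other agents, hence of $x^{(i)}$. It follows that
\[
\|E_i(x^{(i)},S_i^n)-E_i(x^{(i)},\tilde S_i)\|\le L\sqrt\lambda\,\|\delta^{(i),n-1}\|\le L\sqrt\lambda\,\|\delta^{n-1}\|+L\|u_i\|.
\]

Let $S'$ contain each element of $\V$ with probability $p$, independently of one another and of everything else. The law of $\tilde S_i$ is that of $S'$ conditioned on $i\in S'$. Thus
\[
\sqrt p\,\|E_i(x^{(i)},\tilde S_i)\|\le\|E_i(x^{(i)},S')\|\le\|E_i(x,S')\|+2L\|u_i\|.
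\]
Combining these bounds,
\[
\|e_i^n\|\le p^{-1/2}\|E_i(x,S')\|+L\sqrt\lambda\,\|\delta^{n-1}\|+5p^{-1/2}L\|u_i\|.
\]
The vectors $E_i(x,S')$ are the blocks of a single difference of gradients, so $\sum_i|E_i(x,S')|^2\le L^2|\delta^{n-1}|^2$. Take the Euclidean norm over $i$ and use \eqref{influence}.
\end{proof}

\subsection{Step-sizes that stall}

We next build an objective that learns the patterns. At a \emph{blind} tick, each agent records its own pattern. This does not require the objective to know whose view it is evaluated at. At a \emph{signed} tick, the gradient at a view is concentrated on the block of its owner. For such a gradient to be Lipschitz, views with different owners must be far apart, even when they come from different realizations of the network. The recorded patterns will ensure this.

\medskip
\textbf{Designs.} Put $b=aL/2$ and $\kappa=\frac12\min(p,1-p)^2$. In view of \eqref{trivial}, assume $b<1$. Fix a horizon $N$, an integer $B\ge2$ and $\eta\in(0,\kappa]$. Each of the ticks $1,\dots,N$ is blind or signed, and each signed tick $n$ has a reference tick $m(n)<n$. We use two designs.
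\begin{itemize}
\item[(I)] The ticks $1,B+1,2B+1,\dots$ are blind, $m(n)$ is the last blind tick before $n$, and $\gamma=D^{1/B-1/2}$.
\item[(II)] Only tick $1$ is blind, $m(n)=\max(1,n-B)$, and $\gamma=D^{-1/2}$.
\end{itemize}
Let $w_0=1$. Let $w_n=\gamma w_{n-1}$ if $n$ or $n-1$ is blind, and $w_n=\gamma\sqrt D\,w_{n-1}$ otherwise. In design (I) this sequence has period $B$. In design (II), $w_n=1/D$ for $n\ge2$. In both, $1/D\le w_n\le1$. We require
\begin{equation}\label{large}
b\ge5\gamma/\sqrt\eta,\qquad\text{and in design (II) also}\qquad b\,\big(b\sqrt{\kappa D}/2\big)^{B-2}\ge2 .
\end{equation}
With $r_n=w_n/b$, the first condition gives
\begin{equation}\label{radii}
5r_n\le\sqrt{\eta D}\,w_{n-1}\ \text{ always},\qquad
5r_n\le\sqrt{\eta}\,w_{n-1}\ \text{ if $n$ or $n-1$ is blind}.
\end{equation}

\textbf{Good histories.} Let $\ham(S,S')$ be the size of the symmetric difference. A realization $\omega$ of $\G_1,\dots,\G_N$ is \emph{good} if the following hold for all $1\le n\le N$ and all $i,k\in\V$.
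\begin{itemize}
\item[(G1)] $\kappa D\le|S_i^n|\le(1-\kappa)D$.
\item[(G2)] If $n\ge2$, at least $\kappa D$ agents $j\in S_i^n$ satisfy $k\in S_j^{n-1}$.
\item[(G3)] If $n$ is signed and $k\ne i$, then $\ham(S_i^n,S_k^{m(n)})\ge\ham(S_i^n,S_i^{m(n)})+\eta D$.
\end{itemize}

\begin{lemma}\label{lem_good}
Assume (A5)(i), and that $\rho_{m(n)+1}\cdots\rho_n\ge\eta/\kappa$ for every signed $n$. Then the history is good with probability at least $1-3ND^2e^{-\eta^2D/8}$.
\end{lemma}
\begin{proof}
There are at most $3D^2$ inequalities per tick. Each is implied by a lower bound on a sum over $j$ of independent terms with values in $[-1,1]$. In (G2) we keep only the terms with $j\notin\{i,k\}$.

The sums $|S_i^n|$, $D-|S_i^n|$ and the one in (G2) have means at least $2\kappa D-1$. In (G3), each $j\notin\{i,k\}$ contributes $2p(1-p)\rho_{m(n)+1}\cdots\rho_n\ge4\eta$ to the mean of the difference of distances. That mean is therefore at least $2\eta D-3$.

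If $\eta D\ge6$, every failure requires a deviation of at least $\eta D/2$. By Hoeffding's inequality this has probability at most $e^{-\eta^2D/8}$. If $\eta D<6$, the claimed bound is negative and there is nothing to prove.
\end{proof}

\textbf{Prescribed trajectories.} We first prescribe a trajectory for every good history, with views given by \eqref{relayview}. Afterwards we find one objective that produces them all.

The block of agent-$i$ consists of a scalar \emph{clock} $z_i$ and of $N$ finite-dimensional \emph{registers}. Agent-1 also has a spare coordinate, with unit vector $v_*$, which stays at zero. Initially $z_i=1/b$ and all registers are zero. Every tick multiplies the clocks by $1-b$, so tick $0$ lowers them by $w_0=1$. At tick $n\ge1$, agent-$i$ also writes into its $n$-th register the vector
\[
y_i^n=\begin{cases}w_n\,c(S_i^n)&\text{if $n$ is blind},\\ w_n\,\varphi_n(X_i^n)&\text{if $n$ is signed}.\end{cases}
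\]
Here $c(S)\in\mathbb R^D$ has entries $D^{-1/2}$ on $S$ and $-D^{-1/2}$ elsewhere. Thus $|c(S)|=1$ and $|c(S)-c(S')|^2=4\ham(S,S')/D$.

The map $\varphi_n$ is defined, by induction on $n$, on the finite set $\mathcal X_n$ of the tick-$n$ views of all agents in all good histories. Its values are unit vectors with inner products $\exp(-|X-X'|^2/(2r_n^2))$. Such vectors exist in finite dimension because the Gaussian kernel is positive definite. They satisfy
\begin{equation}\label{feature}
\tfrac12\min\{1,|X-X'|/r_n\}\le|\varphi_n(X)-\varphi_n(X')|\le|X-X'|/r_n .
\end{equation}

In a tick-$n$ view with pattern $S$, register $n-1$ of agent $j$ has norm $w_{n-1}$ if $j\in S$ and is zero otherwise. For $n=1$ the clocks play this role. Hence two views in $\mathcal X_n$ with patterns $S,S'$ satisfy
\begin{equation}\label{pattern}
|X-X'|\ge w_{n-1}\sqrt{\ham(S,S')}.
\end{equation}

\begin{lemma}\label{lem_sep}
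Assume \eqref{large}. If $n$ is signed, $\omega,\omega'$ are good and $i\ne k$, then $|X_i^n(\omega)-X_k^n(\omega')|\ge2r_n$.
\end{lemma}
\begin{proof}
Let $m=m(n)$. Add (G3) for $(\omega,i,k)$ to (G3) for $(\omega',k,i)$ and use the triangle inequality. This gives
\[
2\eta D\le2\ham\big(S_i^n(\omega),S_k^n(\omega')\big)+\ham\big(S_i^m(\omega),S_i^m(\omega')\big)+\ham\big(S_k^m(\omega),S_k^m(\omega')\big).
\]
One of the three distances is therefore at least $\eta D/2$. If it is the first, the claim follows from \eqref{pattern} and \eqref{radii}. Otherwise, after exchanging $(\omega,i)$ and $(\omega',k)$ if necessary,
\begin{equation}\label{keys}
\ham\big(S_i^m(\omega),S_i^m(\omega')\big)\ge\eta D/2 .
\end{equation}

We follow the spread of this one difference. Let $\beta_j^t=\min\{w_t,\,|y_j^t(\omega)-y_j^t(\omega')|\}$. In a tick-$(t+1)$ view under $\omega'$, register $t$ of agent $j$ holds either $y_j^t(\omega')$ or $0$. So for any agents $l,l'$,
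\begin{equation}\label{read}
|X_l^{t+1}(\omega)-X_{l'}^{t+1}(\omega')|^2\ge\sum_{j\in S_l^{t+1}(\omega)}(\beta_j^t)^2 .
\end{equation}
At a signed tick $t$, \eqref{feature} gives
\begin{equation}\label{write}
\beta_j^t\ge\tfrac12\min\{w_t,\ b\,|X_j^t(\omega)-X_j^t(\omega')|\}.
\end{equation}
The ticks $m+1,\dots,n$ are all signed. Given $0\le\zeta_m\le\beta_i^m$, define
\[
\zeta_{m+1}=\tfrac12\min\{w_{m+1},b\zeta_m\},\qquad
\zeta_{t+1}=\tfrac12\min\{w_{t+1},b\sqrt{\kappa D}\,\zeta_t\}\quad(t>m).
\]
By \eqref{read} and \eqref{write}, $\beta_j^{m+1}\ge\zeta_{m+1}$ for every $j$ with $i\in S_j^{m+1}(\omega)$. By (G2), every agent hears at least $\kappa D$ such agents at the next tick. Hence $\beta_j^{m+2}\ge\zeta_{m+2}$ for all $j$. Continuing with (G1) in place of (G2), we obtain
\begin{equation}\label{spread}
|X_i^n(\omega)-X_k^n(\omega')|\ge\sqrt{\kappa D}\,\zeta_{n-1}\qquad\text{if }n\ge m+2 .
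\end{equation}
By \eqref{radii}, the right-hand side is at least $2r_n$ once $\zeta_{n-1}=w_{n-1}/2$.

\emph{Suppose $m$ is blind.} By \eqref{keys} we may take $\zeta_m=\sqrt\eta\,w_m$, which is at least $5r_{m+1}$. If $n=m+1$, the claim follows from \eqref{read}, because $i\in S_i^n(\omega)$. If $n\ge m+2$, then \eqref{radii} gives $\zeta_t=w_t/2$ for all $m<t<n$ by induction, and \eqref{spread} applies.

\emph{Suppose $m$ is signed.} Then we are in design (II), $n=m+B$, and $w_t=w\coloneqq1/D$ for $t\ge m$. By \eqref{keys}, \eqref{pattern} and \eqref{radii}, the two views of agent-$i$ at tick $m$ differ by at least $r_m$. So we may take $\zeta_m=w/2$, and then $\zeta_{m+1}=bw/4$. Each further step multiplies $\zeta_t$ by $b\sqrt{\kappa D}/2\ge5/2$, until it reaches $w/2$. The second condition in \eqref{large} gives $\zeta_{n-1}=w/2$, and \eqref{spread} applies.
\end{proof}

To produce the objective we use the extension theorem of Azagra, Le Gruyer and Mudarra \cite{agm}, in the case where all prescribed values are zero.

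\medskip\noindent
\emph{Let vectors $g(X)$ be given on a set $\mathcal X\subset\mathbb R^d$. Suppose that for all $X,X'\in\mathcal X$,
\begin{equation}\label{whitney}
2\,|\langle g(X)+g(X'),X-X'\rangle|+|g(X)-g(X')|^2\le|X-X'|^2 .
\end{equation}
Let $q(x)=\inf_{X\in\mathcal X}\{\langle g(X),x-X\rangle+\frac12|x-X|^2\}+\frac12|x|^2$, and let $\operatorname{conv}q$ be its convex envelope. Then $\psi=\operatorname{conv}q-\frac12|\cdot|^2$ is $1$-smooth, with $\psi=0$ and $\nabla\psi=g$ on $\mathcal X$.}

\medskip
The convex function $\frac12|x|^2-\frac12\sup|g|^2$ lies below $q$. Hence $\psi\ge-\frac12\sup|g|^2$.

\begin{theorem}\label{thm_stall}
Assume (A5)(i), with or without the relay. Let $b=aL/2<1$, and let design (I) or (II) satisfy \eqref{large} and $\rho_{m(n)+1}\cdots\rho_n\ge\eta/\kappa$ for all signed $n$. Then for every $N$ there are finite block dimensions, an $L$-smooth $F$ and a point $x^0$ with $0<\Delta<\infty$ such that, with probability at least $1-3ND^2e^{-\eta^2D/8}$,
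\[
|\nabla F(x^n)|^2\ge\frac{L\Delta}{2D^3}\qquad\text{for all }0\le n\le N .
\]
Consequently, $\C(a)\ge e^{\eta^2D/8}/(24D^5)$.
\end{theorem}
\begin{proof}
We prescribe gradients on the following classes of points, where $\epsilon=\frac15\sqrt{\kappa/D}$.
\begin{itemize}
\item At $x^0$, let $g=0$.
\item At all iterates $x^n(\omega)$ with $1\le n\le N$ and $\omega$ good, let $g=\epsilon v_*$.
\item On $\mathcal X_n$ with $n$ blind, at a view with pattern $S$, let $g$ equal $-r_nc(S)$ in register $n$ of every agent, and zero elsewhere.
\item On $\mathcal X_n$ with $n$ signed, at a view $X$ of agent-$i$, let $g$ equal $-r_n\varphi_n(X)$ in register $n$ of agent-$i$, and zero elsewhere.
\end{itemize}

\emph{Two points of the same class.} The gradients are orthogonal to $X-X'$, so \eqref{whitney} reduces to $|g(X)-g(X')|\le|X-X'|$. This is trivial for the iterates. At a blind tick, $|g(X)-g(X')|=2r_n\sqrt{\ham(S,S')}$, and we use \eqref{pattern} and \eqref{radii}. At a signed tick we use \eqref{feature} if the owners agree. If they differ, then $|g(X)-g(X')|=\sqrt2\,r_n$ and we use Lemma~\ref{lem_sep}. These inequalities also show that $g$ is well defined within each class.

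\emph{Two points of different classes.} Let $X\in\mathcal X_n$ with $n\ge2$. At a point of any other class, the registers with index $n-1$ are either all zero or all of norm $w_{n-1}$. By (G1) and \eqref{radii}, such a point is at distance at least $\sqrt{\kappa D}\,w_{n-1}\ge5|g(X)|$ from $X$. The same holds for $n=1$, since in the other classes the clocks either all equal $1/b$ or are all at most $1/b-1$.

Moreover, $\sqrt{\kappa D}\,w_{n-1}\ge5\epsilon$, and the iterates are at distance at least $\sqrt D\ge5\epsilon$ from $x^0$. So both gradients always have norm at most $|X-X'|/5$. The left-hand side of \eqref{whitney} is then at most $(\frac45+\frac4{25})|X-X'|^2$.

\emph{The objective.} Let $\psi$ be the resulting extension, and put
\[
F=\frac L2\Big(\psi+\frac12\sum_iz_i^2\Big).
\]
This function is $L$-smooth. On a good history, \eqref{relayview} holds even without the relay, because by (G2) every agent reaches every other in two ticks. By induction on $n$, iteration \eqref{iter} follows the prescribed trajectory.

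Since $\sup|g|^2\le\kappa D/25$, we have $\Delta\le\frac L2\big(\frac D{2b^2}+\frac{\kappa D}{50}\big)\le\frac{LD}{2b^2}$. For $1\le n\le N$ we have $|\nabla F(x^n)|^2\ge L^2\epsilon^2/4=L^2\kappa/(100D)$. The clocks give the same bound at $n=0$. By \eqref{large}, $\kappa b^2\ge25/D$, and hence
\[
\frac{|\nabla F(x^n)|^2}{L\Delta}\ge\frac{\kappa b^2}{50D^2}\ge\frac1{2D^3}.
\]
Lemma~\ref{lem_good} gives the probability. For the last claim, take $N=\lfloor e^{\eta^2D/8}/(6D^2)\rfloor$, so that $\C(a)\ge(N+1)/(4D^3)$.
\end{proof}

\section{Special Cases: Block Fading and Markov Fading}\label{sec_special}

If all $\rho_n=0$, Lemma~\ref{lem_loo} with $m=n$ verifies \eqref{criterion} for $\alpha=\sqrt p/2$. Memoryless links therefore give $2\le\C^*\le4/\sqrt p$ for every $D$. We now add memory.

\subsection{Block fading}

Under block fading with coherence time $B$, we have $\rho_n=0$ for $n=1,B+1,2B+1,\dots$, and $\rho_n=1$ otherwise.

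\begin{theorem}\label{thm_block}
Assume (A5) with block fading of coherence time $B\ge2$, and let $\gamma=D^{1/B-1/2}$.
\begin{itemize}
\item[(i)] If $aL\le\sqrt p\,\gamma/40$, then $\C(a)\le2/(aL)$.
\item[(ii)] If $aL\ge10\gamma/\sqrt\kappa$, then $\C(a)\ge e^{\kappa^2D/8}/(24D^5)$.
\end{itemize}
Hence, for some $c_p>0$ depending only on $p$ and for all $D,B\ge2$,
\[
c_p\,D^{1/2-1/B}\le\C^*\le80\,p^{-1/2}\,D^{1/2-1/B}.
\]
\end{theorem}
\begin{proof}
(i) Let $Q=D^{1/B}$. If $B>\ln D$, then $\Gamma\le Q/40<1/2$ and the classical estimate applies. So assume $B\le\ln D$, that is, $Q\ge e$. Put $\hat\alpha=5\alpha/\sqrt p\le\gamma/8$.

Consider a block of ticks $m,\dots,m+B-1$, and let $W=\sum_{t=m-1}^{m+B-2}\|\delta^t\|$. For $n$ in the block, apply Lemma~\ref{lem_loo} with $\bar\delta^s=-a\nabla F(x^m)$ and $\lambda=0$. We have
\[
\|\delta^s-\bar\delta^s\|=a\|e^s+\nabla F(x^s)-\nabla F(x^m)\|\le a\|e^s\|+\alpha W\eqqcolon v_s .
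\]
With $V_n=\sum_{s=m}^{n-1}(1+\Gamma)^{n-1-s}v_s$, the lemma gives $v_n\le\hat\alpha(W+V_n)$. Hence $V_{n+1}\le(1+\Gamma+\hat\alpha)V_n+\hat\alpha W$, with $V_m=0$.

Now $1+\Gamma+\hat\alpha\le\frac98+\frac Q{40}\le\frac Q2$. So $V_n\le B(Q/2)^{B-2}\hat\alpha W$ throughout the block. Since $\gamma^2Q^{B-2}=1$, we get
\[
a\|e^n\|\le\Big(\frac\gamma8+\frac{B\,2^{2-B}}{64}\Big)W .
\]
Square this, sum over the block, and use $W^2\le B\sum_{t=m-1}^{m+B-2}\|\delta^t\|^2$. Summing over blocks then gives \eqref{criterion}, provided that
\[
\frac{B\gamma}{8}+\frac{B^22^{2-B}}{64}\le\frac12 .
\]
We have $B^22^{2-B}\le9/2$. Also $B\gamma=2$ if $B=2$, and $B\gamma\le D^{-1/6}\ln D<3$ if $3\le B\le\ln D$. So the inequality holds.

(ii) If $aL\ge2$, use \eqref{trivial}. Otherwise apply Theorem~\ref{thm_stall} with design (I) and $\eta=\kappa$.

Finally, (i) gives the upper bound on $\C^*$. By \eqref{trivial} and (ii), every $\C(a)$ is at least $\sqrt\kappa/(10\gamma)$ or at least $\max\{2,e^{\kappa^2D/8}/(24D^5)\}$. The latter is at least a positive constant, depending only on $p$, times $\sqrt D\ge1/\gamma$.
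\end{proof}

Thus a coherence time of two ticks costs only a constant factor, while three ticks already cost $D^{1/6}$.

\subsection{Markov fading}

Now let $\rho_n=\rho\in(0,1)$ for $n\ge2$. Each link is then a stationary two-state Markov chain with one-step correlation $\rho$. This is the classical on--off model of burst losses \cite{gilbert}.

\begin{theorem}\label{thm_markov}
Assume (A5) with Markov fading, fix $p,\rho\in(0,1)$, and let $\Lambda=\sqrt{\ln D\,\ln(1/\rho)}$. Fix $0<c<\frac12<c'$. For all sufficiently large $D$:
\begin{itemize}
\item[(i)] if $aL\le e^{c\Lambda}/\sqrt D$, then $\C(a)\le2/(aL)$;
\item[(ii)] if $aL\ge2e^{c'\Lambda}/\sqrt D$, then $\C(a)\ge\exp(D^{1-o(1)})$.
\end{itemize}
Hence, as $D\to\infty$,
\[
\C^*=\sqrt D\,\exp\Big(-\big(\tfrac12+o(1)\big)\sqrt{\ln D\,\ln(1/\rho)}\Big).
\]
\end{theorem}
\begin{proof}
Let $\ell=\ln(1/\rho)$, so that $\Lambda^2/\ell=\ln D$.

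(i) Let $B=\lceil\Lambda/\ell\rceil$, which is at least $2$ for large $D$. Apply Lemma~\ref{lem_loo} with $\bar\delta^s=0$ and $m=\max(1,n-B+1)$, so that $\lambda\le\rho^B$. This bounds $a\|e^n\|$ by a fixed linear combination of $\|\delta^{n-1}\|,\dots,\|\delta^{n-B+1}\|$. Its coefficients sum to
\[
\Gamma\rho^{B/2}+\frac{\alpha}{\sqrt p}+\frac{5\alpha}{\sqrt p}\sum_{k=0}^{B-2}(1+\Gamma)^k\le\Gamma\rho^{B/2}+\frac{6(1+\Gamma)^{B-1}}{\sqrt{pD}}.
\]
Since $\Gamma\le e^{c\Lambda}$, the first term on the right is at most $e^{(c-1/2)\Lambda}$. Also $(1+\Gamma)^{B-1}\le(2e^{c\Lambda})^{\Lambda/\ell}=D^{c+o(1)}$. Both terms therefore tend to zero, and so does $\alpha$. Young's inequality gives \eqref{criterion}.

(ii) By \eqref{trivial} we may assume $b<1$. Use design (II) with $B=\lceil\Lambda/\ell\rceil+2$ and $\eta=\kappa\rho^B$. Since $b\sqrt D\ge e^{c'\Lambda}$,
\begin{align*}
b\sqrt{\eta D}&\ge\sqrt\kappa\,\rho^{3/2}e^{(c'-1/2)\Lambda}\to\infty,\\
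b\big(b\sqrt{\kappa D}/2\big)^{B-2}&\ge D^{-1/2}\big(\sqrt\kappa\,e^{c'\Lambda}/2\big)^{\Lambda/\ell}=D^{c'-1/2-o(1)}\to\infty .
\end{align*}
So \eqref{large} holds for large $D$. As $\eta^2D=D^{1-o(1)}$, Theorem~\ref{thm_stall} gives the claim.

Together with \eqref{trivial}, parts (i) and (ii) give $\frac12\sqrt D\,e^{-c'\Lambda}\le\C^*\le2\sqrt D\,e^{-c\Lambda}$ for large $D$. Let $c$ and $c'$ tend to $\frac12$.
\end{proof}

\begin{remark}
The lower bounds in Theorems~\ref{thm_block} and~\ref{thm_markov} also hold without the relay. They concern iteration \eqref{iter}, in which every agent uses its freshest information. With the relay, the agents could all evaluate their gradients at the older common point $x^{n-1}$. Then $|e^n|\le L|\delta^{n-1}|$, and \eqref{criterion} holds with $aL=1/2$ on any channel. On channels with memory, ignoring the freshest packets can thus improve the worst-case rate by a factor close to $\sqrt D$.
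\end{remark}

\section{Conclusions}

We determined the worst-case rate of constant step-size distributed gradient descent with list forwarding, for smooth non-convex objectives, on three classes of random networks. On i.i.d.\ networks that are invariant under relabeling, the rate with exact gradients depends only on the median delivery time, and is optimal among zero-respecting methods. On a complete network with a relay, block fading costs a factor of order $D^{1/2-1/B}$, and any fixed positive Markov correlation costs $D^{1/2-o(1)}$. Since the distribution of the delays at each tick is the same as for memoryless links, a measure of network quality that predicts this rate has to include correlation in time.

Several questions remain. The objectives of Theorem~\ref{thm_stall} are non-convex, depend on the step-size and the horizon, and have very large dimension. We do not know whether the same exponents hold for convex objectives or for blocks of bounded dimension. We also do not know whether the factor $\log_2D$ in the noise term of Theorem~\ref{thm_memoryless} is needed. Finally, lossy networks without symmetry between the agents are not covered by our analysis.

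\end{document}
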